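\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Risk}{\mathfrak R}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\Ent}{Ent}

\title[]{Estimating Leontief Multipliers When the Network Cannot Be Recovered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Policy conclusions from a network model pass through the Leontief inverse. This paper determines how accurately the aggregate Leontief multiplier can be estimated when each entry of an $n\times n$ adjacency matrix carries noise of size $s/\sqrt n$ with $s\ge1$, so that the error outweighs the network in spectral norm. If the network has rank $r$ and outcomes are observed for $T$ periods, the minimax rate is $\min\{1,T^{-1/2},s^{2r}/\sqrt n\}$. An added sparse component of bounded degree costs at most a factor $\sqrt{\log n}$. For general nonnegative networks with bounded row and column sums, the noisy matrix alone permits consistent estimation if and only if $s=n^{o(1)}$, and for $s=n^\gamma$ the minimax risk converges to an explicit step function of $\gamma$ away from its jumps. The estimators run in polynomial time. The lower bounds come with an exact description of what such data contain: the total variation distance between two dense network models is asymptotically an explicit function of their densities of small trees.
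\end{abstract}

\maketitle

\noindent Keywords: network analysis, measurement error, Leontief inverse, minimax risk, Pad\'e approximation

\section{Introduction}

Network models are used to learn how much a shock or a policy is amplified. In a linear model with adjacency matrix $W_0$ and spillover coefficient $\lambda$, the leading summary of amplification is the aggregate multiplier
\begin{equation}\label{eq:mu}
\mu=\frac1n\one^\top(I_n-\lambda W_0)^{-1}\one .
\end{equation}
It is the average total impact of LeSage and Pace (2009), the mean Katz--Bonacich centrality that governs equilibrium activity in Ballester, Calv\'o-Armengol and Zenou (2006), and the average output multiplier of an input--output table. That errors in $W_0$ bias such quantities has been known at least since Simonovits (1975).

The recent literature on mismeasured networks concentrates on $\lambda$. Lewbel, Qu and Tang (2024) show that sufficiently rare errors can be ignored. Hayes and Levin (2026) smooth a noisy low-rank network by spectral methods. Li, de Paula and Wang (2026), henceforth LPW, observe $W=W_0+E$ with a dense error matrix $E$, take $W_0$ to be low-rank plus sparse, and denoise $W$ before applying GMM. The policy quantities in their applications are computed from the Leontief inverse of the denoised matrix. Their bound for that matrix vanishes only if $\|E\|_2\to0$. For independent errors with standard deviation $\sigma$, this requires $s:=\sigma\sqrt n\to0$.

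We study $s\ge1$, a range in which the network itself is in general unrecoverable. Can its multipliers still be estimated? What does low-rank-plus-sparse structure contribute, and what is gained by combining the network with outcomes? We give three results.

First, for networks of rank $r$ the minimax rate is $\min\{1,T^{-1/2},s^{2r}/\sqrt n\}$, and a sparse component of bounded degree changes this by at most $\sqrt{\log n}$ (Theorem~\ref{thm:rank}). Estimation is therefore essentially root-$n$ at every fixed $s$. With $T$ bounded, consistency is possible exactly when $s=o(n^{1/(4r)})$. No joint use of the outcomes and the network improves on the better of the two separate rates.

Second, for arbitrary nonnegative networks with bounded row and column sums, consistency from $W$ alone is possible exactly when $s=n^{o(1)}$. For $s=n^\gamma$ we compute the limit of the minimax risk, including the constant (Theorem~\ref{thm:free}). Low rank is thus unnecessary for consistency at constant noise levels, and becomes decisive at polynomial ones.

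Third, we characterize all the information for comparing two dense network models when $s$ grows polynomially (Theorem~\ref{thm:tree}). The data are as informative as independent Gaussian measurements of the densities of oriented trees, where a tree with $j$ edges has standard error of order $s^j/\sqrt n$. Nothing else can be learned. In particular, communities and the Leontief stability condition cannot in general be tested.

To our knowledge these results are new, but they draw on several existing ideas. Unbiased sums over paths or cycles were used to estimate functionals of unrecoverable objects by Kong and Valiant (2018) and Khetan and Oh (2019); see Chang, Kolaczyk and Yao (2022) for subgraph densities in noisy networks. Computing a bilinear form of an inverse from moments is classical when there is no noise (Golub and Meurant, 2010; Bonchi et al., 2012). Our lower bounds use the comparison of a noisy channel with an erasure channel due to Polyanskiy and Wu (2017, 2020); see also Abbe and Boix-Adser\`a (2020). In network models it has served to rule out the recovery of labels. We combine it with a randomized rounding that makes it asymptotically lossless for testing one structured model against another. Rush et al.\ (2023) study problems of that type for low-degree polynomial tests, and Dan (2026) studies two-sample testing of random graphs and what tree statistics miss there. Equality of all tree densities is the fractional isomorphism of Greb\'ik and Rocha (2022).

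Section~\ref{sec:mot} explains the mechanism, Section~\ref{sec:meth} defines the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

\section{Motivation}\label{sec:mot}

\subsection{Why denoising is not enough}
Take the complete network $W_0=(\one\one^\top-I_n)/n$, whose multiplier tends to $1/(1-\lambda)$, and add Gaussian noise with $s\ge1$. Then $\|E\|_2\approx2s$. The penalties in Theorem~1 of LPW exceed every entry and every singular value of $W$ with high probability. The denoised matrix is zero, and the implied multiplier is one. Other tuning would repair this example, but not the general problem: inequality \eqref{eq:TV} below shows that for a large constant $s$ there are low-rank networks, far apart in spectral norm, that no test separates reliably.

\subsection{Why walks help}
Write $\mu=\sum_{j\ge0}\lambda^jm_j$, where $m_j=n^{-1}\one^\top W_0^j\one$ is the average weight of walks of length $j$. If $W_1,\dots,W_j$ were independent noisy copies of $W_0$, then $n^{-1}\one^\top W_1\cdots W_j\one$ would be unbiased for $m_j$, with standard error of order $s^j/\sqrt n$. Walks can thus be measured up to length about $\log n/(2\log s)$.

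Structure allows extrapolation beyond that length. For a rank-one matrix, $m_1,m_2,\dots$ is a geometric sequence, and
\begin{equation}\label{eq:rankone}
\mu=1+\frac{\lambda m_1^2}{m_1-\lambda m_2}.
\end{equation}
For rank $r$, the first $2r$ walk weights suffice. To turn this into an estimator we must work with a single copy of $W$, allow for a sparse component, and avoid denominators that can be arbitrarily small.

\section{Methodology}\label{sec:meth}

\subsection{Splitting the observed network}
We observe $W=W_0+E$, where all three matrices have zero diagonal. Let $\sigma$ bound the noise scale and set
\[
\tau=3\sigma\sqrt{\log n},\qquad \widehat S_{ij}=W_{ij}\,\mathbb I\{|W_{ij}|>2\tau\}.
\]
Given an integer $k$, assign each unordered pair $\{i,j\}$ an independent uniform color in $\{1,\dots,k\}$. Let $\Xi_c$ have entries $k$ on pairs of color $c$ and zero elsewhere, including the diagonal. With $\circ$ the entrywise product, define
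\[
D_c=\Xi_c\circ(W-\widehat S),\qquad c=1,\dots,k .
\]
These matrices play the role of independent copies of the weak links.

\subsection{The Pad\'e estimator and the midpoint estimator}
The first estimator is for networks of rank at most $r$ plus a sparse part. Its target is
\[
\mu_{u,v}(\lambda)=u^\top(I_n-\lambda W_0)^{-1}v,\qquad |\lambda|\le\bar\lambda<1,
\]
for given unit vectors $u,v$. This covers \eqref{eq:mu} as well as the influence of one region on another. Take $k=2r$ and $\widehat R=(I_n-\lambda\widehat S)^{-1}$, and compute
\[
\widehat c_j=u^\top(\lambda\widehat RD_1)\cdots(\lambda\widehat RD_j)\widehat Rv,\qquad j=0,\dots,2r .
\]
With $K=\{(3+\bar\lambda)/(1-\bar\lambda)\}^r$, let $\widehat q\in\mathbb R^{r+1}$ solve the linear program
\begin{equation}\label{eq:LP}
\min_q\ \max_{r<m\le2r}\Big|\sum_{j=0}^rq_j\widehat c_{m-j}\Big|
\quad\text{subject to}\quad\sum_{j=0}^rq_j=1,\quad\sum_{j=0}^r|q_j|\le K .
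\end{equation}
The \emph{Pad\'e estimator} $\widehat\mu_P(\lambda)$ is
\begin{equation}\label{eq:pade}
\sum_{m=0}^r\sum_{j=0}^m\widehat q_j\widehat c_{m-j},
\end{equation}
truncated to absolute value at most $1/(1-\bar\lambda)$, and is set to zero if $\widehat R$ does not exist. The constraints in \eqref{eq:LP} replace the division in \eqref{eq:rankone}.

The second estimator is for nonnegative networks with row sums at most $1$ and column sums at most $\kappa\ge1$. For $\lambda\in(0,1)$ define
\begin{equation}\label{eq:psi}
\Sigma_N=\sum_{j=1}^N\kappa^j,\qquad
\psi_k=\max_{N>k}\ \frac1{\Sigma_N}\sum_{j=k+1}^N(\kappa\lambda)^j .
\end{equation}
The ratio tends to zero as $N\to\infty$, so the maximum is attained, and $\lambda^{k+1}/(k+1)\le\psi_k\le\lambda^{k+1}$. Let $\widehat m_j$ be $n^{-1}\one^\top(\widehat S+D_1)\cdots(\widehat S+D_j)\one$ truncated to $[0,1]$, with $\widehat m_0=1$. The \emph{midpoint estimator} is
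\[
\widehat\mu_M=\frac1{1-\lambda}\Big\{1-\sum_{j=1}^k\lambda^j(\widehat m_{j-1}-\widehat m_j)-\frac{\psi_k}2\Big\}.
\]
It replaces the contribution of longer walks by the midpoint of its possible range.

\section{Asymptotic theory}\label{sec:theory}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, $\TV$ for total variation distance, $\KL$ for Kullback--Leibler divergence, and $\Phi$ for the standard normal distribution function. Constants $c,C>0$ may depend on the fixed quantities $r,C_L,\bar\lambda,\lambda,\beta,\kappa$. They do not depend on $n,s,d,T,u,v$.

\begin{assumption}[Noise]\label{as:noise}
The pairs $(E_{ij},E_{ji})$, $i<j$, are independent, and $\E e^{xE_{ij}}\le e^{x^2\sigma^2/2}$ for all real $x$. The bound $\sigma$ is known, and $s=\sigma\sqrt n\ge1$.
\end{assumption}

The error distributions are otherwise unknown and may differ across links. Symmetric errors are allowed. By \emph{Gaussian noise} we mean that the off-diagonal entries are i.i.d.\ $N(0,\sigma^2)$. LPW restrict only the norms of $E$, but a stochastic restriction is unavoidable when $s\ge1$: norm bounds alone would permit $E=-W_0$ for the complete network.

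\begin{assumption}[True network]\label{as:net}
$W_0$ has zero diagonal and belongs to one of two classes.
\begin{enumerate}
\item[(i)] $\mathcal L(r,d)$, with $r\ge1$: $W_0=L_0+S_0$, where $\operatorname{rank}(L_0)\le r$ and $\|L_0\|_{\max}\le C_L/n$ for a fixed $C_L\ge1$. Each row and column of $S_0$ has at most $d$ nonzero off-diagonal entries. Moreover $\|W_0\|_2\le1$ and $\|S_0\|_2\le1$.
\item[(ii)] $\mathcal N(\kappa)$: $W_0$ is nonnegative, with row sums at most $1$ and column sums at most $\kappa$.
\end{enumerate}
\end{assumption}

Part (i) imposes no eigenvalue gap and no minimum strength on factors or sparse links.

\begin{assumption}[Outcomes]\label{as:out}
For $t=1,\dots,T$ we also observe $(Y_t,X_t)$, where
\[
Y_t=\lambda W_0Y_t+X_t\beta+\varepsilon_t .
\]
The vectors $X_t$ and $\varepsilon_t$ are $N(0,I_n)$, mutually independent, and independent of $E$. The parameters $\lambda\in(0,1)$ and $\beta\ne0$ are known.
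\end{assumption}

Our estimators do not use outcomes. Assumption~\ref{as:out} is a benchmark that favors procedures that do. The case $T=0$, with $T^{-1/2}=\infty$, means that only $W$ is observed. For a class $\mathcal W$, the minimax risk for the aggregate multiplier is
\[
\Risk_{nT}(\mathcal W)=\inf_{\widehat\mu}\ \sup\ \E|\widehat\mu-\mu| ,
\]
where the supremum is over $W_0\in\mathcal W$ and noise laws satisfying Assumption~\ref{as:noise}.

\begin{theorem}[Low-rank plus sparse networks]\label{thm:rank}
Suppose Assumption~\ref{as:noise} holds and $n\ge2$.

\noindent\textbf{(a) The Pad\'e estimator.} For every $W_0\in\mathcal L(r,d)$ and all unit vectors $u,v$,
\[
\E\sup_{|\lambda|\le\bar\lambda}\big|\widehat\mu_P(\lambda)-\mu_{u,v}(\lambda)\big|\le C\rho_n,
\qquad\rho_n:=\frac{s^{2r}+ds\sqrt{\log n}}{\sqrt n}.
\]

\noindent\textbf{(b) Minimax rate.} Under Assumption~\ref{as:out}, for every $T\ge0$,
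\[
c\min\Big\{1,\frac1{\sqrt T},\frac{s^{2r}}{\sqrt n}\Big\}
\le\Risk_{nT}\big(\mathcal L(r,d)\big)
\le C\min\Big\{1,\frac1{\sqrt T},\rho_n\Big\}.
\]
The lower bound already holds with Gaussian noise on $\mathcal L(r,0)\cap\mathcal N(1)$.
\end{theorem}

The bounds match up to constants when $d=0$ or $s^{2r-1}\ge d\sqrt{\log n}$. For bounded $d$ and $T$, uniform consistency is possible if and only if $s=o(n^{1/(4r)})$. The rank enters the exponent of the noise level, whereas in bounds for matrix recovery it is only a multiplicative factor. The lower bound applies to every procedure that uses outcomes to refine the network, including the supervised estimator of LPW.

Since $|\mu_{u,v}'(\lambda)|\le(1-\bar\lambda)^{-2}$, the uniformity in part (a) immediately covers an unknown spillover coefficient.

\begin{corollary}
In the setting of Theorem~\ref{thm:rank}(a), let $|\lambda|\le\bar\lambda$ and let $\widehat\lambda\in[-\bar\lambda,\bar\lambda]$ be any estimator. It may depend on $E$ in any way, for example through endogenous measurement error. Then
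\[
\E|\widehat\mu_P(\widehat\lambda)-\mu_{u,v}(\lambda)|\le C\rho_n+(1-\bar\lambda)^{-2}\,\E|\widehat\lambda-\lambda| .
\]
\end{corollary}

We next drop all rank and sparsity restrictions.

\begin{theorem}[General nonnegative networks]\label{thm:free}
Fix $\lambda\in(0,1)$ and $\kappa\ge1$.

\noindent\textbf{(a) Polynomial noise.} Let $k\ge0$ be an integer and $s=n^\gamma$ with $k<1/(2\gamma)<k+1$. Then
\[
\lim_{n\to\infty}\Risk_{n0}\big(\mathcal N(\kappa)\big)=\frac{\psi_k}{2(1-\lambda)},
\]
and the midpoint estimator attains this limit.

\noindent\textbf{(b) Subpolynomial noise.} If $\log\log n\ll\log s\ll\log n$, then
\[
\Risk_{n0}\big(\mathcal N(\kappa)\big)=\lambda^{(1+o(1))\log n/(2\log s)} .
\]
\end{theorem}

For illustration take $\kappa=1$ and $\lambda=0.7$, the value that LPW use for the U.S.\ input--output table. The multiplier lies between $1$ and $3.33$. The limiting risks for $k=0,1,2,3,4$ are $1.17$, $0.46$, $0.25$, $0.15$ and $0.09$. Within each step, reducing the noise by a power of $n$ leaves the limiting risk unchanged.

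\begin{corollary}\label{cor:iff}
$\Risk_{n0}(\mathcal N(\kappa))\to0$ if and only if $s=n^{o(1)}$. If $\lambda\sqrt\kappa<1$, then $\Risk_{nT}(\mathcal N(\kappa))\to0$ if and only if $\min\{1/T,\log s/\log n\}\to0$.
\end{corollary}

The last theorem concerns all features of a dense network. A \emph{kernel} is a bounded measurable function $f$ on the square of a probability space. Draw i.i.d.\ unobserved types $\xi_1,\dots,\xi_n$ from that space, set $W_{0,ij}=f(\xi_i,\xi_j)/n$ for $i\ne j$, and add Gaussian noise. Let $P_f$ be the resulting law of $W$. An \emph{oriented tree} $F$ is a tree with a direction on each edge. Let $|F|$ be its number of edges and $\aut(F)$ its number of direction-preserving automorphisms. Its density in $f$ is
\[
t(F,f)=\E\prod_{(a,b)\in F}f(\xi_a,\xi_b).
\]

\begin{theorem}[The information in a noisy network]\label{thm:tree}
Fix $\gamma>0$ and an integer $k$ with $k+1>1/(2\gamma)$. Let $s\ge n^\gamma$, and let $f_n,g_n$ be uniformly bounded kernels. Summing over isomorphism classes of oriented trees, define
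\[
\Lambda_n=n\sum_{1\le|F|\le k}\frac{\{t(F,f_n)-t(F,g_n)\}^2}{\aut(F)\,s^{2|F|}} .
\]
Then
\[
\TV(P_{f_n},P_{g_n})=2\Phi\big(\sqrt{\Lambda_n}/2\big)-1+o(1).
\]
\end{theorem}

In particular, let $s=n^\gamma$ with $k<1/(2\gamma)<k+1$. Two fixed kernels can be told apart with vanishing error if they differ in the density of some tree with at most $k$ edges. Otherwise no test is asymptotically better than guessing.

\begin{remark}[Communities and stability]
If all row and column integrals of $f$ equal $b$, removing leaves one at a time gives $t(F,f)=b^{|F|}$. All such kernels are indistinguishable, whatever their community structure. Next, compare a supply chain of $k+1$ equal layers with a chain of $k$ such layers plus one closed group of the same size. By the calculation in Appendix~\ref{app:free}, a tree of height $h\le k$ has density $(k+1-h)/(k+1)$ in both. Yet the spectral radius of $W_0$ is $0$ in the first and tends to $1$ in the second. $\blacksquare$
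\end{remark}

\begin{remark}[Row normalization]
Row normalization fixes the aggregate multiplier, but the same difficulty arises for regional influence. The networks in the lower bound of Theorem~\ref{thm:rank} have entries in $[0,1/n]$. With $\bar W=(\one\one^\top-I_n)/(n-1)$, the matrix
$\left(\begin{smallmatrix}W_0&\bar W-W_0\\0&\bar W\end{smallmatrix}\right)$
is a row-normalized network on $2n$ nodes. The average of the first $n$ column sums of its Leontief inverse is $\mu$, and observing it in Gaussian noise amounts to observing $W_0$ twice. $\blacksquare$
\end{remark}

\section{Conclusions}\label{sec:con}

Leontief multipliers can be estimated at noise levels far above those at which the network can be recovered. A noisy dense network reveals its trees with up to about $\log n/(2\log s)$ edges. For rank $r$, consistency requires that number to reach $2r$, and without structure it must diverge.

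Some questions remain. We have not closed the logarithmic gap for sparse components at small $s$. For the general class we have not determined the rate when $s$ is at most polylogarithmic, or the limiting risk at the jumps. Dominant units and errors dependent across pairs of nodes are outside our assumptions. Finally, the constants grow quickly with $r$, and finite-sample performance has not been examined.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability}, 30.

Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4.

Ballester, C., Calv\'o-Armengol, A. and Zenou, Y. (2006). Who's who in networks. Wanted: the key player. \emph{Econometrica}, 74.

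Bonchi, F., Esfandiar, P., Gleich, D., Greif, C. and Lakshmanan, L. (2012). Fast matrix computations for pairwise and columnwise commute times and Katz scores. \emph{Internet Mathematics}, 8.

Chang, J., Kolaczyk, E. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. \emph{Journal of the American Statistical Association}, 117.

Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

Golub, G. and Meurant, G. (2010). \emph{Matrices, Moments and Quadrature with Applications}. Princeton University Press.

Greb\'ik, J. and Rocha, I. (2022). Fractional isomorphism of graphons. \emph{Combinatorica}, 42.

Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. \emph{Memoirs of the American Mathematical Society}, 111.

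Khetan, A. and Oh, S. (2019). Spectrum estimation from a few entries. \emph{Journal of Machine Learning Research}, 20.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems}, 31.

LeSage, J. and Pace, R. K. (2009). \emph{Introduction to Spatial Econometrics}. CRC Press.

Lewbel, A., Qu, X. and Tang, X. (2024). Ignoring measurement errors in social networks. \emph{Econometrics Journal}, 27.

Li, Y., de Paula, \'A. and Wang, W. (2026). Estimating network spillovers under dense measurement error. arXiv:2607.19625.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning}, 2. arXiv:1806.04195.

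Rush, C., Skerman, F., Wein, A. and Yang, D. (2023). Is it easier to count communities than find them? \emph{Innovations in Theoretical Computer Science}.

Simonovits, A. (1975). A note on the underestimation and overestimation of the Leontief inverse. \emph{Econometrica}, 43.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\endgroup

\appendix

\section{Proofs of main results}

The lemmas cited here are stated and proved in Appendix~\ref{app:tech}.

\subsection{Notation}\label{app:not}

\emph{Upper bounds.} Let $\Omega=\{(i,j):\max(|W_{0,ij}|,|W_{0,ji}|)>\tau\}$. A subscript $\Omega$ sets the entries outside this deterministic set to zero. Define
\[
\widetilde S=\widehat S_\Omega,\qquad\bar D=W_0+E_\Omega-\widetilde S,\qquad
N_c=\Xi_c\circ(E-E_\Omega),\qquad\widetilde D_c=\Xi_c\circ\bar D+N_c .
\]
The event $\|E\|_{\max}\le\tau$ has probability at least $1-2n^{-5/2}$. On it, $\widehat S=\widetilde S$ and $D_c=\widetilde D_c$. Both estimators are bounded, so it suffices to analyze them with $\widetilde S,\widetilde D_c$ in place of $\widehat S,D_c$.

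Let $\mathcal F$ be generated by $E_\Omega$ and the colors. Then $\widetilde S$, $\bar D$ and the event $\mathcal A=\{\|E_\Omega\|_{\max}\le\tau\}$ are $\mathcal F$-measurable. Given $\mathcal F$, the matrices $N_c$ are centered, and they are independent because they involve disjoint pairs of nodes. Summing variances over pairs gives
\begin{equation}\label{eq:Nc}
\E\big[|x^\top N_cy|^2\mid\mathcal F\big]\le2k^2s^2\|x\|^2\|y\|^2/n,\qquad x,y\in\mathbb C^n .
\end{equation}

We use two standard bounds for an $n\times n$ matrix $X$ with independent centered entries (Vershynin, 2018, Theorem 4.4.5, and Theorem 6.5.1 applied to the symmetric dilation).
\begin{itemize}
\item[(V1)] If $\|X\|_{\max}\le b$ almost surely, then $\|X\|_2\le Cb\sqrt n$ with probability at least $1-2e^{-n}$.
\item[(V2)] $\E\|X\|_2$ is at most $C\sqrt{\log n}$ times the expected largest Euclidean norm of a row or column.
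\end{itemize}
When only unordered pairs are independent, we apply these to the two triangular parts.

\emph{Lower bounds.} For a kernel $f$, let $t_j(f)$ be the density of the directed path with $j$ edges, and let $\mu(f)=\sum_{j\ge0}\lambda^jt_j(f)$.

Suppose $|f|\le M/2$ and $s\ge4M$. Given the types, let $Z_{ij}\in\{-1,1\}$, $i\ne j$, be independent with means $f(\xi_i,\xi_j)/M$. The \emph{rounded} observation is $W'=MZ/n+E$, with law $P_f'$. Put
\[
\nu=\frac M{s\sqrt n},\qquad\eta=\nu^2(1+\nu^2),
\]
so that $W'_{ij}/\sigma$ is $\nu Z_{ij}$ plus a standard normal variable. Let $G$ be an independent random directed graph containing each ordered pair independently with probability $\eta$, and let $Z_G$ be the restriction of $Z$ to $G$. Components of $G$ are taken ignoring directions, and two opposite edges form a cycle. A component is \emph{good} if it is a tree with at most $k$ edges. Let $b_k$ be the expected number of edges outside good components. Lemma~\ref{lem:round} shows that
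\begin{equation}\label{eq:bk}
b_k\le n(6M^2/s^2)^{k+1}+3(6M^2/s^2)^2 .
\end{equation}

Given $G$, the restrictions of $Z$ to different components are independent. On a tree $F$, the density of $Z$ relative to the uniform law is
\begin{equation}\label{eq:fourier}
\sum_{J\subseteq F}t(J,f)M^{-|J|}\prod_{e\in J}z_e ,
\end{equation}
where $J$ ranges over sets of edges and $t(J,f)$ is the product of the densities of the trees forming $J$. Let $\KL_F$ be the divergence between these laws under $f$ and under a second kernel $g$ with $|g|\le M/2$.

Given the types, each sign takes each value with probability in $[1/4,3/4]$. On any component with $j$ edges the likelihood ratio is therefore at most $3^j$. Lemma~\ref{lem:erase}(a) now gives
\begin{equation}\label{eq:KL}
\KL(P_f'\|P_g')\le\sum_{1\le|F|\le k}\frac{n^{|F|+1}\eta^{|F|}}{\aut(F)}\KL_F+b_k\log3 .
\end{equation}
If $f$ and $g$ have equal densities for all trees with at most $k$ edges, the sum vanishes. Pinsker's inequality and Lemma~\ref{lem:round} then yield
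\begin{equation}\label{eq:TV}
\TV(P_f,P_g)\le2M^2/s^2+\sqrt{b_k}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}[Part (a)]
Let $\omega=d\tau+n^{-1/2}\le3\rho_n$. The loss is bounded, so we may assume that $\omega$ is below a small constant and that $C_L/n\le\tau$.

Let $\Omega'$ be the symmetrized off-diagonal support of $S_0$. It has at most $2d$ elements in each row and column, and it contains $\Omega$. Work on $\mathcal A$. On $\Omega$ we have $|\widetilde S_{ij}-W_{ij}|\le2\tau$ and $|W_{ij}-S_{0,ij}|\le2\tau$. Off $\Omega$ we have $\widetilde S_{ij}=0$ and $|S_{0,ij}|\le2\tau$. Hence the off-diagonal entries of $\widetilde S-S_0$ and of $\bar D-L_0=S_0-\widetilde S+E_\Omega$ are at most $5\tau$ in absolute value and vanish outside $\Omega'$.

The diagonal entries of $S_0$ and $L_0$ are at most $C_L/n$ in absolute value. The off-diagonal entries of $\Xi_c\circ L_0-L_0$ are centered and bounded by $kC_L/n$. By (V1), there is an event in $\mathcal F$ of probability at least $1-Cn^{-2}$ on which
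\[
\|\widetilde S-S_0\|_2+\max_c\|\Xi_c\circ\bar D-L_0\|_2\le C\omega .
\]
We condition on $\mathcal F$ within this event.

For complex $z$ with $|z|\le\lambda_1:=(1+\bar\lambda)/2$, define
\[
R(z)=(I_n-zS_0)^{-1},\qquad c_j(z)=u^\top\{zR(z)L_0\}^jR(z)v .
\]
On this disc, $\widetilde R(z)=(I_n-z\widetilde S)^{-1}$ is analytic, bounded, and within $C\omega$ of $R(z)$. Apply Lemma~\ref{lem:prod} to the matrices $z\widetilde R(z)\widetilde D_c$, using \eqref{eq:Nc} and $\|L_0\|_2\le2$. The conditional mean of $\widehat c_j(z)$ is within $C\omega$ of $c_j(z)$, and its conditional standard deviation is at most $Cs^j/\sqrt n$. Thus $\E[|\widehat c_j(z)-c_j(z)|\mid\mathcal F]\le C\rho_n$ for $j\le2r$.

By Cauchy's formula, the supremum of $|\widehat c_j-c_j|$ over $|z|\le\bar\lambda$ is at most a constant times its average over $|z|=\lambda_1$. The same bound therefore holds for this supremum.

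Finally, for real $|\lambda|\le\bar\lambda$, let $H=\lambda R(\lambda)L_0$. It has rank at most $r$, and
\[
(I_n-H)^{-1}=(I_n-\lambda W_0)^{-1}(I_n-\lambda S_0)
\]
has norm at most $(1+\bar\lambda)/(1-\bar\lambda)$. Since $u^\top(I_n-H)^{-1}R(\lambda)v=\mu_{u,v}(\lambda)$, Lemma~\ref{lem:pade} completes the proof.
\end{proof}

\begin{proof}[Part (b)]
The statistic $(\beta nT)^{-1}\sum_t(\one^\top Y_t)(\one^\top X_t)$ is unbiased for $\mu$ and has variance at most $C/T$. With part (a) and the boundedness of $\mu$, this gives the upper bound. For the lower bound, let $\rho=\min\{1,T^{-1/2},s^{2r}/\sqrt n\}$ and write $O$ for the outcome panel.

\smallskip\noindent\textbf{Step 1: the information in outcomes.}
Let $\|W_0\|_2,\|W_1\|_2\le1$ and $B=(I_n-\lambda W_1)(I_n-\lambda W_0)^{-1}$. The divergence between the corresponding laws of $O$ is
\[
\frac T2\Big\{\beta^2\|B-I_n\|_F^2+\operatorname{tr}(BB^\top-I_n)-\log\det BB^\top\Big\}.
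\]
The singular values of $B$ lie in a fixed compact subset of $(0,\infty)$, and $\|B-I_n\|_F\le C\|W_0-W_1\|_F$. The divergence is therefore at most
\begin{equation}\label{eq:panel}
CT\|W_0-W_1\|_F^2 .
\end{equation}

\smallskip\noindent\textbf{Step 2: a family of kernels of rank $r$.}
Let types be uniform on $\{-1,1\}^r$. Put $\phi_0=1$, and let $\phi_1,\dots,\phi_r$ be the coordinate functions. For a matrix $A$ indexed by $0,\dots,r$, write $f_A(\xi,\xi')=\sum_{l,m}A_{lm}\phi_l(\xi)\phi_m(\xi')$. With $\alpha=1/(8r)$, let the nonzero entries of $A$ be
\[
A_{00}=\tfrac12,\qquad A_{l,l+1}=\alpha\quad(0\le l<r),\qquad A_{l,l-1}=\alpha\quad(1\le l<r).
\]
The last row of $A$ is zero. We have $Aw=0$ for $w_0=1$, $w_1=-1/(2\alpha)$ and $w_{l+1}=-w_{l-1}$, and every $w_l$ is nonzero.

Let $h$ be a multiple of $w_re_{r-1}-w_{r-1}e_r$ with $\ell_1$ norm $\alpha$. Put $A'=e_rh^\top$ and $f_\Delta=f_A+\Delta f_{A'}$ for $\Delta\in[0,1]$. Since $(A+\Delta A')w=0$, the kernel $f_\Delta$ has rank at most $r$. It takes values in $[1/4,3/4]$. Every network it generates therefore lies in $\mathcal L(r,0)\cap\mathcal N(1)$.

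By orthonormality, $t_j(f_\Delta)=e_0^\top(A+\Delta A')^je_0$. Let $\Gamma=(I-\lambda A)^{-1}$. It is nonnegative with row sums at most $8/3$, and $\Gamma_{0r}>0$, $\Gamma_{r-1,0}>0$, $\Gamma_{r0}=0$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sep}
|\mu(f_\Delta)-\mu(f_0)|=\frac{\lambda\Delta\,\Gamma_{0r}\,|h_{r-1}|\,\Gamma_{r-1,0}}{|1-\lambda\Delta h^\top\Gamma e_r|}\ge c\Delta .
\end{equation}
Summing Lemma~\ref{lem:types} over paths gives $\E|\mu-\mu(f_\Delta)|\le C/\sqrt n$.

\smallskip\noindent\textbf{Step 3: small trees do not see $A'$.}
Take an oriented tree with at most $2r-1$ edges. Attach $f_A$ or $f_{A'}$ to each edge, using $f_{A'}$ at least once. We claim that the product has mean zero.

Expand each kernel. A term assigns a label in $\{0,\dots,r\}$ to each end of each edge, and the two labels of an edge differ by at most one. The term has mean zero unless each nonzero label occurs an even number of times at each vertex. In that case, on arriving at a vertex with a nonzero label, we can leave along another edge that starts with the same label. In a finite tree this walk must end at label $0$.

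An $A'$ edge has label $r$ at one end and label at least $r-1$ at the other. Walking away from its two ends produces disjoint paths with at least $r$ and $r-1$ further edges. The tree would have at least $2r$ edges, a contradiction.

\smallskip\noindent\textbf{Step 4: comparison of the data.}
Suppose $s\ge8$, and take $M=2$ and $k=2r-1$. By \eqref{eq:panel}, generating $O$ from $f_0$ instead of $f_\Delta$, with the same types, changes the law of $(W,O)$ by at most $C\Delta\sqrt T$ in total variation. Make this change. By Lemma~\ref{lem:round}, replacing $W$ by $W'$ costs at most $4/s^2$ under each hypothesis. By Lemma~\ref{lem:erase}(a), it remains to bound the divergence between the laws of $(Z_G,O)$ at $\Delta$ and at $0$, averaged over $G$.

Generate each $Z_{ij}$ by tossing a fair coin and then drawing a sign with mean $f_A(\xi_i,\xi_j)$ on heads and $\Delta f_{A'}(\xi_i,\xi_j)$ on tails. Revealing the coins can only increase the divergence. Condition on $G$ and the coins, and let $U$ and $V$ collect the signs on $G$ with heads and tails, respectively.

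The law of $(U,O)$ does not depend on $\Delta$. At $\Delta=0$, $V$ is uniform and independent of $(U,O)$. At a general $\Delta$, $V$ is obtained from its version at $\Delta=1$ by multiplying by independent signs of mean $\Delta$. By Lemma~\ref{lem:erase}(b), applied given $(U,O)$, the divergence at $\Delta$ is at most $\Delta^2$ times its value at $1$. With $\Ent$ for Shannon entropy and $I$ for mutual information, that value is
\[
\dim(V)\log2-\Ent(V\mid U)+I(V;O\mid U).
\]
By Step 3, every product of signs within a good component that includes a coordinate of $V$ has mean zero. The coordinates of $V$ in good components are therefore uniform and independent of $U$. So the first two terms together have expectation at most $b_k\log2$. Also $I(V;O\mid U)\le I(\xi;O)\le CT$, by \eqref{eq:panel} with $W_1=0$ and $\|W_0\|_F\le1$.

By \eqref{eq:bk} and Pinsker's inequality, the total variation distance between the original laws of $(W,O)$ is at most
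\[
8/s^2+C\Delta\big(ns^{-4r}+1+T\big)^{1/2}\le8/s^2+C\Delta/\rho .
\]

\smallskip\noindent\textbf{Step 5: conclusion.}
Take $\Delta=c_1\rho$ with $c_1$ small enough that this distance is at most $1/2$. Lemma~\ref{lem:prior} and \eqref{eq:sep} bound the risk below by $c\rho-C/\sqrt n$. If $\rho>C_0/\sqrt n$ for a large enough constant $C_0$, then $s\ge8$ holds automatically and the risk is at least $c\rho/2$.

If $\rho\le C_0/\sqrt n$, compare the two networks $0$ and $c_2\rho(\one\one^\top-I_n)/n$. Their multipliers differ by at least $\lambda c_2\rho/2$. The divergence between the laws of the data is at most $c_2^2\rho^2(n+CT)\le c_2^2(C_0^2+C)$. Taking $c_2$ small and applying Lemma~\ref{lem:prior} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

\begin{proof}
\textbf{Step 1: the contribution of long walks.}
For $W_0\in\mathcal N(\kappa)$ and $j\ge1$, let
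\[
\delta_j=m_{j-1}-m_j=n^{-1}\one^\top W_0^{j-1}(\one-W_0\one).
\]
Then $\delta_j\ge0$, $\sum_j\delta_j\le1$ and $\delta_{j+1}\le\kappa\delta_j$. Moreover,
\begin{equation}\label{eq:delta}
(1-\lambda)\mu=1-\sum_{j\ge1}\lambda^j\delta_j .
\end{equation}
The sequence $\kappa^{-j}\delta_j$ decreases to zero, so $\delta_j=\kappa^j\sum_{N\ge j}p_N$ for some $p_N\ge0$. Hence
\[
0\le\sum_{j>k}\lambda^j\delta_j=\sum_{N>k}p_N\sum_{j=k+1}^N(\kappa\lambda)^j\le\psi_k\sum_Np_N\Sigma_N=\psi_k\sum_j\delta_j\le\psi_k .
\]
It follows that $|\widehat\mu_M-\mu|\le\psi_k/\{2(1-\lambda)\}+C\max_{j\le k}|\widehat m_j-m_j|$. For $k=0$ the last term is zero.

\smallskip\noindent\textbf{Step 2: estimating short walks.}
Let $k\ge1$. Each row and column of $\Omega$ has at most $(1+\kappa)/\tau$ elements. Since $\E\|E\|_{\max}\le\tau$, (V2) gives $\E\|E_\Omega\|_2\le C\sqrt{\tau\log n}$.

The entries of $\bar D$ are at most $2\tau$ in absolute value, and its absolute row and column sums are at most $3(1+\kappa)$. Its rows and columns thus have squared Euclidean norm at most $C\tau$. Applying (V2) given $E$ yields $\E\|\Xi_c\circ\bar D-\bar D\|_2\le Ck\sqrt{\tau\log n}$. Since $\widetilde S+\bar D=W_0+E_\Omega$, the $\mathcal F$-measurable variable
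\[
\zeta=\max_c\|\widetilde S+\Xi_c\circ\bar D-W_0\|_2
\]
satisfies $\E\zeta\le Ck^2\sqrt{\tau\log n}$.

On $\{\zeta\le1\}$, apply Lemma~\ref{lem:prod} conditionally to $\widetilde S+\widetilde D_c$ with $b=1+\sqrt\kappa$. Before truncation, $\widehat m_j$ has conditional bias at most $jb^{j-1}\zeta$ and conditional standard deviation at most $(Cks)^j/\sqrt n$. The event $\{\zeta>1\}$ has probability at most $\E\zeta$. Therefore
\begin{equation}\label{eq:upper}
\E|\widehat\mu_M-\mu|\le\frac{\psi_k}{2(1-\lambda)}+\frac{(Cks)^k}{\sqrt n}+C^k\sqrt{\tau\log n}.
\end{equation}
In part (a) the last two terms vanish, which proves the upper bound there.

\smallskip\noindent\textbf{Step 3: supply chains with the same small trees.}
A \emph{chain} of length $N$ and scale $w$ consists of sets of types, called layers $1,\dots,N$, where layer $j$ has probability $w\kappa^j$. The kernel equals $1/(w\kappa^{j-1})$ from layer $j\ge2$ to layer $j-1$ and is zero otherwise. We use disjoint unions of chains with total probability one. Their row integrals are at most $1$ and their column integrals are at most $\kappa$. Also, $t_{j-1}-t_j$ is the total probability of the $j$th layers.

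An oriented tree $F$ has a unique level function $\ell$ with minimum $0$ and $\ell(a)=\ell(b)+1$ on each edge $(a,b)$. Its height is $h=\max\ell\le|F|$. Placing level $0$ in layer $i\in\{1,\dots,N-h\}$ of a chain contributes
\[
\prod_aw\kappa^{i+\ell(a)}\prod_{(a,b)\in F}\big(w\kappa^{i+\ell(b)}\big)^{-1}=c_F\,w\kappa^i
\]
to its density. Here $c_F$ depends only on $F$ and $\kappa$, because $F$ has one more vertex than it has edges. For $h\le k\le N$, the whole chain contributes
\[
c_Fw\Sigma_{N-h}=c_F\big(w\Sigma_{k-h}+\kappa^{k-h}w\Sigma_{N-k}\big).
\]
So for a union of chains of lengths at least $k$, the densities of trees with at most $k$ edges depend only on the two totals $\sum w$ and $\sum w\Sigma_{N-k}$. The same is true of the total probability, which is the case of a single vertex.

Let $f$ be one chain of length $N>k$ and scale $w=1/\Sigma_N$. For $N'>N$, let $g$ consist of a chain of length $k$ and scale $(1-p)w$ and a chain of length $N'$ and scale $pw$, where $p=\Sigma_{N-k}/\Sigma_{N'-k}$. Both totals agree, so \eqref{eq:TV} applies. By the identity \eqref{eq:delta},
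\begin{equation}\label{eq:gap}
(1-\lambda)\{\mu(g)-\mu(f)\}=w\sum_{j=k+1}^N(\kappa\lambda)^j-pw\sum_{j=k+1}^{N'}(\kappa\lambda)^j .
\end{equation}

\smallskip\noindent\textbf{Step 4: the lower bound in (a).}
Choose $N$ attaining \eqref{eq:psi}. Fix $N'$ and $\theta\in(0,1)$, and use the kernels $\theta f$ and $\theta g$. Their tree densities still agree up to $k$ edges. Since $ns^{-2(k+1)}\to0$, \eqref{eq:bk} and \eqref{eq:TV} give $\TV(P_{\theta f},P_{\theta g})\to0$.

The generated network lies in $\mathcal N(\kappa)$ whenever each layer has at most $1/\theta$ times its expected number of nodes. This event has probability tending to one. On it $0\le m_j\le1$, so by Lemma~\ref{lem:types} and dominated convergence the multiplier converges in $L^1$ to that of the kernel. Lemma~\ref{lem:prior} gives
\[
\liminf_n\Risk_{n0}(\mathcal N(\kappa))\ge\tfrac12|\mu(\theta g)-\mu(\theta f)| .
\]
Let $\theta\uparrow1$ and then $N'\to\infty$. The first term on the right of \eqref{eq:gap} is $\psi_k$. The second is a constant times an average of $\lambda^{k+1},\dots,\lambda^{N'}$ with nondecreasing weights, so it tends to zero. This proves (a).

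\smallskip\noindent\textbf{Step 5: part (b).}
Let $k_*=\log n/(2\log s)$. Then $k_*\to\infty$ and $k_*\log k_*=o(\log n)$. Fix $\epsilon\in(0,1/2)$. With $k=\lfloor(1-\epsilon)k_*\rfloor$, the last two terms in \eqref{eq:upper} are at most $n^{-\epsilon/2+o(1)}$, whereas $\lambda^k=n^{-o(1)}$. The risk is thus at most $C\lambda^k$.

For the lower bound take $k=\lceil(1+\epsilon)k_*\rceil$. Since $\mathcal N(1)\subseteq\mathcal N(\kappa)$, we may use Step 3 with $\kappa=1$, $N=k+1$ and $N'=k+2$. Multiply the kernels by a fixed $\theta\in(\lambda,1)$. By \eqref{eq:gap} with $\theta\lambda$ in place of $\lambda$, their multipliers differ by $(\theta\lambda)^{k+1}/(2k+2)$.

Every layer has probability at least $1/(2k+2)$. The networks therefore lie in $\mathcal N(1)$ with probability tending to one, and we may take $M=4k+4$. Then $b_k\le n^{-\epsilon+o(1)}+o(1)$, so the total variation distance vanishes. Applying Lemma~\ref{lem:types} to paths of length at most $3k$ bounds the $L^1$ error of the multiplier on $\mathcal N(1)$ by $n^{-1/2+o(1)}+C\lambda^{3k}$. This is negligible relative to the gap. Lemma~\ref{lem:prior} gives a risk of at least $c(\theta\lambda)^k/k$. Let $\epsilon\downarrow0$ and $\theta\uparrow1$.
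\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The noise classes are nested, so the risk is nondecreasing in $s$. The first claim follows from Theorem~\ref{thm:free}(a), because $\psi_k>0$ and $\psi_k\to0$.

If $\lambda\sqrt\kappa<1$, the Leontief inverse has bounded spectral norm on $\mathcal N(\kappa)$. The outcome statistic in the proof of Theorem~\ref{thm:rank}(b) then has risk at most $C/\sqrt T$, which gives sufficiency in the second claim. Conversely, suppose that along a subsequence $T$ is bounded and $s\ge n^\gamma$. The lower bound of Theorem~\ref{thm:rank}(b) with $r\ge1/(4\gamma)$ keeps the risk away from zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
\textbf{Step 1: tree statistics.}
For $1\le|F|\le k$, summing over injective maps $\varphi$ from the vertices of $F$ to $\{1,\dots,n\}$, define
\[
\widehat t(F)=\frac1n\sum_\varphi\prod_{(a,b)\in F}W_{\varphi(a)\varphi(b)},\qquad
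V_F=\frac{\sqrt n\,\{\widehat t(F)-t(F,g_n)\}}{\sqrt{\aut(F)}\,s^{|F|}} .
\]
Let $\vartheta_n$ be the vector obtained from $V=(V_F)$ by replacing $\widehat t(F)$ with $t(F,f_n)$, so that $\|\vartheta_n\|^2=\Lambda_n$. We claim that $V$ under $P_{g_n}$, and $V-\vartheta_n$ under $P_{f_n}$, converge in law to $N(0,I)$.

Expand $\widehat t(F)$ according to the set $J$ of edges that carry $E$ rather than $W_0$. By Lemma~\ref{lem:types}, the term $J=\emptyset$ is the tree density plus $O_p(n^{-1/2})$. A nonempty $J$ covers $\ell\ge|J|+1$ vertices. Given the types, its term is a combination of at most $n^\ell$ orthogonal monomials in $E$ with coefficients $O(n^{|J|-\ell})$. Its second moment is $O(s^{2|J|}n^{|J|-\ell})=O(s^{2|J|}/n)$. Only $J=F$ survives the normalization, and it gives
\[
\{\aut(F)n^{|F|+1}\}^{-1/2}\sum_\varphi\prod_{(a,b)\in F}\big(E_{\varphi(a)\varphi(b)}/\sigma\big).
\]
We use the method of moments, as is standard for such sums (see Janson, 1994). A nonzero term in a mixed moment uses every edge at least twice, so every vertex lies in at least two of the embedded trees. Only terms in which every vertex lies in exactly two contribute in the limit. By connectedness, the embedded trees then coincide in pairs. The limits are the moments of independent standard normal variables, which proves the claim.

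It suffices to prove the theorem along subsequences on which $\Lambda_n\to\infty$ or $\vartheta_n\to\vartheta$. In the first case $V$ separates the two laws, and the distance tends to one. Assume the second case and put $\Lambda=\|\vartheta\|^2$.

\smallskip\noindent\textbf{Step 2: a matching bound on the divergence.}
Use the rounded laws with $M=\log n$. By Lemma~\ref{lem:round} they are within $o(1)$ of the original laws in total variation, so Step 1 holds for them. By \eqref{eq:bk}, $b_k\to0$. The densities \eqref{eq:fourier} are $1+O(1/M)$, so a Taylor expansion and Parseval's identity give
\[
\KL_F=\big(\tfrac12+o(1)\big)\sum_{J\subseteq F}\{t(J,f_n)-t(J,g_n)\}^2M^{-2|J|} .
\]
In \eqref{eq:KL} this is multiplied by $(1+o(1))\,n(M/s)^{2|F|}/\aut(F)$. The terms with $J=F$ add up to $\Lambda/2+o(1)$.

Because $\Lambda_n$ is bounded, $\{t(J,f_n)-t(J,g_n)\}^2=O(s^{2|J|}/n)$. Each term with $J\ne F$ is therefore $O((M/s)^{2|F|-2|J|})=o(1)$. Hence
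\[
\limsup_n\KL(P_{f_n}'\|P_{g_n}')\le\Lambda/2 .
\]

\smallskip\noindent\textbf{Step 3: no other statistic helps.}
Let $\chi_n$ be the indicator of an event maximizing $P_{f_n}'-P_{g_n}'$. Along a further subsequence, $(V,\chi_n)$ converges in law under the two sequences, to limits $P$ and $Q$. The divergence is lower semicontinuous under weak convergence, so $\KL(P\|Q)\le\Lambda/2$.

The marginals of $V$ are $N(\vartheta,I)$ and $N(0,I)$, whose divergence is already $\Lambda/2$. By the chain rule, the conditional law of the indicator given $V$ is the same under $P$ and $Q$. The limiting distance is therefore at most
\[
\TV\big(N(\vartheta,I),N(0,I)\big)=2\Phi(\sqrt\Lambda/2)-1 .
\]
For $\Lambda>0$, the event $\{\vartheta^\top V>\Lambda/2\}$ attains this value in the limit.
\end{proof}

\section{Technical notes}\label{app:tech}

\begin{lemma}\label{lem:prod}
Let $A_1,\dots,A_j$ be independent complex random $n\times n$ matrices with means $\bar A_c$. Suppose $\|\bar A_c\|_2\le b$ and $\E|x^\top(A_c-\bar A_c)y|^2\le\varsigma^2\|x\|^2\|y\|^2/n$ for all $x,y$. Then $x^\top A_1\cdots A_jy$ has mean $x^\top\bar A_1\cdots\bar A_jy$ and variance at most $(b^2+\varsigma^2)^j\|x\|^2\|y\|^2/n$.
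\end{lemma}

\begin{proof}
Summing over coordinate vectors $x$ gives $\E\|A_cy\|^2\le(b^2+\varsigma^2)\|y\|^2$. The centered product is the sum over $c$ of the orthogonal terms
\[
x^\top\bar A_1\cdots\bar A_{c-1}(A_c-\bar A_c)A_{c+1}\cdots A_jy .
\]
For unit $x,y$, their second moments add up to at most
\[
n^{-1}\varsigma^2\sum_{c=1}^jb^{2(c-1)}(b^2+\varsigma^2)^{j-c}\le(b^2+\varsigma^2)^j/n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pade}
Let $H$ be a real matrix of rank at most $r$ with $\|(I_n-H)^{-1}\|_2\le b$, and let $K\ge(1+2b)^r$. Suppose $|\widehat c_j-x^\top H^jy|\le\epsilon$ for $0\le j\le2r$. Then \eqref{eq:pade} differs from $x^\top(I_n-H)^{-1}y$ by at most $(3r+1)K^2\epsilon$.
\end{lemma}

\begin{proof}
Identify coefficient vectors with polynomials. Write $H=UV^\top$ with $U,V\in\mathbb R^{n\times r}$, and let $\theta_1,\dots,\theta_r$ be the eigenvalues of $V^\top U$. Define
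\[
c(z)=x^\top(I_n-zH)^{-1}y=x^\top y+zx^\top U(I_r-zV^\top U)^{-1}V^\top y,\qquad
q(z)=\prod_{i=1}^r\frac{1-\theta_iz}{1-\theta_i}.
\]
By Cramer's rule, $p=qc$ is a polynomial of degree at most $r$, and $p(1)=c(1)$. Each nonzero $\theta_i$ is an eigenvalue of $H$, so $(1+|\theta_i|)/|1-\theta_i|\le1+2b$. Hence $q$, which has real coefficients, is feasible in \eqref{eq:LP}. Its criterion value is at most $K\epsilon$, and so is that of $\widehat q$.

It follows that $\widehat qc=\widetilde p+e+O(z^{2r+1})$, where $\deg\widetilde p\le r$ and $e$ has only terms of degrees $r+1,\dots,2r$, with coefficients at most $2K\epsilon$ in absolute value. Multiplying by $q$ gives
\[
\widehat qp-q\widetilde p=qe+O(z^{2r+1}).
\]
The left side has degree at most $2r$, so it equals the truncation of $qe$ at that degree. Evaluating at $z=1$, where $q(1)=\widehat q(1)=1$, gives $|p(1)-\widetilde p(1)|\le2rK^2\epsilon$. Finally, \eqref{eq:pade} differs from $\widetilde p(1)$ by at most $(r+1)K\epsilon$.
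\end{proof}

\begin{lemma}\label{lem:types}
Let $W_0$ be generated by a kernel with $|f|\le b$, and let $F$ be an oriented tree with $j$ edges. Then $n^{-1}\sum_\varphi\prod_{(a,a')\in F}W_{0,\varphi(a)\varphi(a')}$, summed over all maps or over injective maps, is within $2(j+1)^2b^j/\sqrt n$ of $t(F,f)$ in $L^1$.
\end{lemma}

\begin{proof}
The quantity is an average of $n^{j+1}$ variables bounded by $b^j$. Those indexed by injective maps have mean $t(F,f)$, and the others form a fraction at most $(j+1)^2/(2n)$. Two variables are independent unless their maps have overlapping images, which happens for a fraction at most $(j+1)^2/n$ of pairs. Add the resulting bounds on the bias and the standard deviation.
\end{proof}

The next lemma is known (Ahlswede and G\'acs, 1976; Polyanskiy and Wu, 2017, Propositions 14 and 15). We include a proof for completeness.

\begin{lemma}\label{lem:erase}
Let $(Z,O)$ have law $P$ or $Q$, where $Z$ is a finite vector of signs. Form $Z'$ either by multiplying the coordinates by independent signs of mean $\varrho$, with $\eta=\varrho^2$, or by adding independent standard normal noise to $\nu Z$, with $\eta=\nu^2(1+\nu^2)\le1$. Let $G$ contain each coordinate independently with probability $\eta$.
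\begin{enumerate}
\item[(a)] $\KL(P_{Z',O}\|Q_{Z',O})\le\E_G\KL(P_{Z_G,O}\|Q_{Z_G,O})$.
\item[(b)] In the first case, $\KL(P_{Z'}\|\mathrm{unif})\le\varrho^2\KL(P_Z\|\mathrm{unif})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The divergence between signs with means $x$ and $y$ is $\int_x^y(t-x)(1-t^2)^{-1}dt$. A change of variables shows that multiplying both means by $\varrho$ multiplies it by at most $\varrho^2$.

In the Gaussian case with one coordinate, $|Z'|$ is independent of $Z$. Given $|Z'|$, the sign of $Z'$ is $Z$ times an independent sign of mean $\tanh(\nu|Z'|)$. The factor is thus at most $\E\tanh^2(\nu|Z'|)\le\nu^2(1+\nu^2)$.

For (a), replace the noisy coordinates one at a time by their randomly revealed versions. At each step apply the chain rule, conditioning on all other observed variables. The noisy coordinate contributes at most $\eta$ times the conditional divergence of the underlying sign. The randomly revealed coordinate contributes exactly that amount.

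For (b), conditioning reduces entropy, so
\[
\KL(P_{Z_G}\|\mathrm{unif})\le\sum_{e\in G}\big\{\log2-\Ent(Z_e\mid Z_{e'},\,e'<e)\big\}.
\]
The right side has expectation $\eta\KL(P_Z\|\mathrm{unif})$. Now apply (a).
\end{proof}

\begin{lemma}\label{lem:round}
Consider the rounded model of Appendix~\ref{app:not}. Let $O$ be independent of $Z$ given the types, and let $E$ be independent of all these variables. Then the laws of $(W,O)$ and $(W',O)$ are within $M^2/s^2$ in total variation. Moreover, \eqref{eq:bk} holds.
\end{lemma}

\begin{proof}
Condition on the types. Let $\zeta,\zeta'$ be independent copies of $\nu(Z_{ij}-\E Z_{ij})$. The $\chi^2$ divergence of $W_{ij}'$ from $W_{ij}$ is $\E e^{\zeta\zeta'}-1$. Since $|\zeta\zeta'|\le4\nu^2\le1$, this is at most $\E(\zeta\zeta')^2\le\nu^4$. The total Kullback--Leibler divergence is at most $n^2\nu^4=M^4/s^4$, and Pinsker's inequality gives the first claim.

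An edge outside the good components lies in a subtree of $G$ with exactly $k+1$ edges, or in a subgraph formed by a tree and one additional edge on the same vertices. Let $x=6M^2/s^2$, so that $2en\eta\le x\le1/2$. By Cayley's formula, the expected total number of edges in subtrees with $j$ edges is
\[
j\binom n{j+1}(j+1)^{j-1}(2\eta)^j\le nx^j .
\]
For subgraphs of the second kind on $j\ge2$ vertices, it is at most $j\binom nj j^j2^{j-1}\eta^j\le jx^j/2$. Since $\sum_{j\ge2}jx^j/2\le3x^2$, \eqref{eq:bk} follows.
\end{proof}

The last lemma is a version of Le Cam's method for two priors.

\begin{lemma}\label{lem:prior}
For $i=0,1$, let a prior on $W_0$ put mass at least $1-p$ on $\mathcal W$ and satisfy $\E[|\mu-\mu_i|\,\mathbb I\{W_0\in\mathcal W\}]\le\epsilon$ for a number $\mu_i$. If the two induced laws of the data are within total variation distance $\delta$, then
\[
\Risk_{nT}(\mathcal W)\ge\tfrac12|\mu_1-\mu_0|(1-\delta-2p)-\epsilon .
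\]
\end{lemma}

\begin{proof}
Let $\Delta=|\mu_1-\mu_0|$ and $\ell_i=\min\{|\widehat\mu-\mu_i|,\Delta\}$. Since $\ell_0+\ell_1\ge\Delta$, we have $\E_0\ell_0+\E_1\ell_1\ge\Delta(1-\delta)$. Each $\E_i\ell_i$ is at most the maximal risk of $\widehat\mu$ over $\mathcal W$ plus $\epsilon+p\Delta$.
\end{proof}

\end{document}
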